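# Exact Mixed Integer Optimization from Noisy Predictions through Local Risk Pooling

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurate a predicted solution must be for sparse mixed-integer programs to become exactly solvable in polynomial time. We replace the two global hyperplanes of probabilistic multi-variable branching by cardinality hyperplanes on connected sets of $O(\log n)$ variables. Suppose that the prediction errors are independent with rate $\epsilon\le1/2$, and that the constraint graph has bounded degree and branching number $\kappa$. If $2\kappa\sqrt{\epsilon(1-\epsilon)}<1$, a polynomial-size linear program built from these hyperplanes is exact with high probability, whatever the costs and constraints. If the inequality is reversed, no polynomial-time algorithm exists unless NP = RP. For weighted independent set on cubic graphs, the critical accuracy is $(2+\sqrt3)/4\approx93.3\%$. We also treat predictors that aim at a suboptimal solution. When the error rate is below an inverse polynomial of the degree, a combinatorial algorithm turns a noisy copy of any feasible solution into a feasible solution that is at least as good.

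## 1 Introduction

Many applications of Mixed Integer Programming (MIP) solve one model repeatedly with changing data. It is then natural to train a classifier that predicts the binary variables, and to restrict the solver to a neighborhood of the prediction [10, 18], as in local branching [14].

Chen et al. [7] give this practice a statistical basis. Their Probabilistic Multi-variable Branching (`PMVB`) pools the variables predicted to be 0, pools those predicted to be 1, and bounds the number of errors in each pool by a hyperplane. Under independent errors, the optimum satisfies both hyperplanes with high probability. The resulting speedup is established by experiment. Table 1 lists what is known about provable gains from noisy predictions.

**Table 1.** Guarantees from predicted solutions.

| Ref | Prediction | Guarantee |
|---|---|---|
| [8, 16] | Noisy variables | Approximation for Max-Cut and related problems |
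| [6] | Noisy variables | Approximation for independent set |
| [5] | Noisy variables | Faster exact exponential algorithms |
| [2] | Correct values of a random subset | Subexponential time for $k$-SAT if the subset is large |
| [3, 4] | Noisy comparisons or other encodings | Exact recovery in ordering and scheduling problems |
| This paper | Noisy variables | Exact polynomial time for sparse MIP, sharp threshold |

These results leave two questions. First, can one noisy bit per variable, with a constant fraction of the bits wrong, remove the exponential cost of exact optimization? Second, training labels are often good incumbents rather than optima. Can the quality of such a solution be recovered without loss? We answer both questions for sparse programs.

First, we pool risk locally, with one cardinality hyperplane for each member of a polynomial family of connected sets. Let $\kappa$ be the branching number of the constraint graph, which is at most the maximum degree minus one, and put
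$$\epsilon_\kappa:=\tfrac12\big(1-\sqrt{1-\kappa^{-2}}\big).$$
For error rates below $\epsilon_\kappa$, one linear program (LP) of polynomial size returns the optimal value, and the optimal solution if it is unique (**Theorem 2.1**). No stability, expansion or randomness of the instance is assumed.

Second, we drop optimality and uniqueness. If the maximum degree is $\Delta$ and the error rate is at most $(16\Delta)^{-12}$, a noisy copy of any feasible solution suffices to match its cost (**Theorem 3.1**). The exponent of the running time is absolute, so $\Delta$ may grow with $n$.

Third, we prove that $\epsilon_\kappa$ cannot be increased unless NP = RP. This holds for weighted independent set with a fixed graph, varying weights and a unique optimum (**Theorem 4.1**). For general sparse programs it also holds in the model of [8, 16], where the noise is drawn after the instance is fixed (**Theorem 4.2**).

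Several ingredients have precedents in coding theory. Counting connected sets that are half erroneous is the method of [11, 17, 20], and $\epsilon_\kappa$ occurs as an information-theoretic limit for cycle codes [9]. Decoding by LP goes back to [13], and decoders based on local moves are known for codes with expansion or confinement [12, 26]. Our LP is a part of the Sherali–Adams hierarchy [25], and LPs over explorations of logarithmic size appear in approximate counting [21]. The lower bounds draw on second moment arguments for hidden paths [1] and on the idea of simulating leaked information [19].

### 1.1 Outline of the paper

**Section 2** introduces local risk pooling and proves that the LP is exact. **Section 3** treats predictions of suboptimal solutions. **Section 4** shows that the threshold is sharp, with two lemmas and one proof deferred to the appendices.

## 2 Local probabilistic multi-variable branching

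### 2.1 Sparse parametric MIP and prediction errors

We consider feasible programs of the form
$$\mathcal P(\xi):\qquad\min_{y\in\{0,1\}^n}\ f(y):=\sum_b f_b(y_{S_b};\xi),\tag{1}$$
where $\xi$ denotes the data. Each *block* $f_b$ depends on a nonempty *scope* $S_b\subseteq[n]$, takes values in $\mathbb Z\cup\{+\infty\}$, and can be evaluated in polynomial time. A constraint is a block with values $0$ and $+\infty$, and a linear objective is a sum of one-variable blocks. Continuous variables that belong to a single block are minimized out, after which rational values are scaled to integers.

**A1** (Sparse structure). Every scope is a clique of a known graph $G$ on $[n]$ that does not depend on $\xi$. The degrees of $G$ are at most $\Delta$. Its *branching number* is at most $\kappa$: for every edge $uv$, at most $\kappa$ neighbors of $v$ are neither equal nor adjacent to $u$.

We take $\Delta\ge3$ and $\kappa\ge2$. The choice $\kappa=\Delta-1$ is always valid. Connectivity and components of subsets of $[n]$ refer to induced subgraphs of $G$.

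The predictor outputs $\hat y\in\{0,1\}^n$ as an estimate of a feasible *target* $y^\circ$. Its error set is $\mathcal E:=\{j:\hat y_j\ne y^\circ_j\}$.

**A2** (Spread errors). For some $\epsilon\in(0,1/2]$, we have $\mathbb P\{S\subseteq\mathcal E\}\le\epsilon^{|S|}$ for all $S\subseteq[n]$.

The probability is over the joint law of $(\xi,y^\circ,\hat y)$. Thus **A2** holds if the errors are independent with rates at most $\epsilon$, either for each fixed instance or only over the draw of the instance. We write
$$\lambda:=(1-\epsilon)/\epsilon,\qquad\beta:=2\sqrt{\epsilon(1-\epsilon)},$$
so that $\epsilon<\epsilon_\kappa$ is equivalent to $\kappa\beta<1$.

*Remark 2.1.* Global accuracy alone does not give tractability. Pad a hard instance with many correctly predicted isolated variables. The error fractions in both pools of `PMVB` become arbitrarily small, and the instance stays hard.

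### 2.2 Risk pooling on connected sets

Fix an even integer $L\ge2$ and an integer $t\ge1$. A *pool* is a set obtained from one vertex by $t$ extensions. An extension adds an induced path on $L$ new vertices whose first vertex is adjacent to a vertex already present. A pool $Q$ has $Lt+1$ vertices, and we associate with it the hyperplane
$$\mathcal C_Q:\qquad\sum_{j\in Q:\,\hat y_j=0}y_j+\sum_{j\in Q:\,\hat y_j=1}(1-y_j)\ \le\ \frac{Lt}2 .$$
Two vectors that satisfy $\mathcal C_Q$ must agree somewhere on $Q$. Otherwise their left-hand sides would add up to $Lt+1$.

**Lemma 2.1.** *Under **A1**, the following hold.*

1. *There are at most $n\,(\mathrm e(L+1)\Delta^2\kappa^{L})^t$ pools, and at most $n(4\Delta)^{k-1}$ connected sets of size $k$.*
2. *Every connected set with at least $K:=(Lt+1)\Delta^L$ vertices contains a pool.*

*Proof.* Attach each added path to one earlier vertex adjacent to its first vertex. Process the vertices with a queue, starting from the initial vertex. For each processed vertex, record the paths attached to it and append their vertices to the queue. The numbers of attached paths are $Lt+1$ nonnegative integers with sum $t$, which gives $\binom{Lt+t}{t}\le(\mathrm e(L+1))^t$ choices. Each path has at most $\Delta^2\kappa^{L-2}$ choices because it is induced. The same encoding with single vertices in place of paths bounds the number of connected sets by $n\binom{2k-2}{k-1}\Delta^{k-1}$.

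For the second part, let $X$ be connected with $|X|\ge K$, and let $Q\subseteq X$ be built by fewer than $t$ extensions. Fewer than $|Q|\Delta^L\le K$ vertices lie within distance $L-1$ of $Q$. Hence some vertex has distance exactly $L$ from $Q$ in $G[X]$. A shortest path to it gives a further extension. ∎

**Lemma 2.2.** *Assume **A1**, **A2** and $\kappa\beta<1$. For $\delta\in(0,1)$, choose $L$ and $t$ with*
$$\mathrm e(L+1)\Delta^2(\kappa\beta)^L\le\tfrac12,\qquad t=\lceil\log_2(n/\delta)\rceil.\tag{2}$$
*Then $y^\circ$ satisfies all hyperplanes $\mathcal C_Q$ with probability at least $1-\delta$.*

*Proof.* By **A2**,
$$\mathbb E\,\lambda^{|\mathcal E\cap Q|}=\sum_{S\subseteq Q}(\lambda-1)^{|S|}\,\mathbb P\{S\subseteq\mathcal E\}\le(2-2\epsilon)^{|Q|}.$$
A violation of $\mathcal C_Q$ requires $|\mathcal E\cap Q|\ge|Q|/2$. By Markov's inequality its probability is at most $((2-2\epsilon)\lambda^{-1/2})^{|Q|}=\beta^{|Q|}$. A union bound using **Lemma 2.1** gives $n2^{-t}\le\delta$. ∎

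### 2.3 An exact linear program

A *window* is a connected set with at most $(\Delta+1)K$ vertices. An assignment to a window $V$ is *admissible* if it gives a finite value to every block with $S_b\subseteq V$ and satisfies $\mathcal C_Q$ for every pool $Q\subseteq V$. The variables of the LP are probability distributions $\mu_V$ on the admissible assignments, one for each window:
$$\min\ \sum_b\mathbb E_{\mu_{S_b}}[f_b]\quad\text{subject to}\quad\mu_V\text{ is the marginal of }\mu_{V'}\text{ for all windows }V\subseteq V'.\tag{3}$$

> **Algorithm 1.** Local probabilistic multi-variable branching
>
> **input** $\mathcal P(\xi)$, prediction $\hat y$, parameters $\epsilon,\delta$
>
> **choose** $L,t$ by (2) and **generate** all hyperplanes $\mathcal C_Q$
>
> **solve** (3)
>
> **output** its value and the vector $(\mu_{\{j\}}(1))_{j\in[n]}$

**Theorem 2.1.** *Fix $\Delta$, $\kappa$ and $\epsilon<\epsilon_\kappa$. Assume **A1**, **A2**, and that the target is optimal. Algorithm 1 runs in time polynomial in the input size and $1/\delta$. With probability at least $1-\delta$, it returns the optimal value of (1), together with the optimal solution whenever that solution is unique.*

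*Proof.* Since $L$ is constant and $K=O(\log(n/\delta))$, **Lemma 2.1** shows that pools, windows and assignments can be listed in polynomial time. By **Lemma 2.2** we may assume that $y^\circ$ satisfies every $\mathcal C_Q$. After complementing variables, we may also assume $y^\circ=0$.

The point masses at $0$ are feasible for (3), so its value is at most $f(0)$. Now let $\mu$ be any feasible point. The support of an admissible assignment contains no pool, because the assignment must agree with $y^\circ$ somewhere on each pool. By **Lemma 2.1**, it contains no connected set of $K$ vertices.

Call a nonempty connected set $D$ with $|D|<K$ a *cluster*. Let $\bar D$ consist of $D$ and its neighbors, and put $p_D:=\mu_{\bar D}(\mathbf 1_D)$. We claim that for every clique $S$ and every nonempty $R\subseteq S$,
$$\mu_S(\mathbf 1_R)=\sum_{\text{clusters }D:\ D\cap S=R}p_D.\tag{4}$$

To see this, build a binary tree of pairs $(D,Z)$ with root $(R,S\setminus R)$. If $|D|<K$ and $D\cup Z\ne\bar D$, take the least $j\in\bar D\setminus(D\cup Z)$ and create the children $(D\cup\{j\},Z)$ and $(D,Z\cup\{j\})$. At every node, $D$ is connected, $|D|\le K$ and $Z\subseteq\bar D\setminus D$. Hence $D\cup Z$ is a window, and we give the node the mass $\mu_{D\cup Z}(\mathbf 1_D)$.

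By the constraints of (3), the mass of a node is the sum of the masses of its children. Leaves with $|D|=K$ have mass zero. The other leaves correspond bijectively to the clusters with $D\cap S=R$, and they have mass $p_D$. This proves (4).

If $p_D>0$, the full vector $\mathbf 1_D$ is feasible for (1). Indeed, a scope that meets $D$ lies in $\bar D$, so its block is finite by admissibility, and every other block has the same value as at $0$. Applying (4) to each scope gives
$$\sum_b\mathbb E_{\mu_{S_b}}[f_b]-f(0)=\sum_{D:\,p_D>0}p_D\big(f(\mathbf 1_D)-f(0)\big)\ \ge\ 0,$$
because $0$ is optimal. So (3) has value $f(0)$. If the optimum is unique and $\mu$ solves (3), all $p_D$ vanish. Then (4) with $S=R=\{j\}$ gives $\mu_{\{j\}}(1)=0$ for every $j$. ∎

*Remark 2.2.* Randomness enters only through the event that an optimum satisfies all hyperplanes. The LP does not certify this event on a new instance. The event can, however, be checked on solved instances, so its measured frequency can replace **A2**, in the spirit of [7, Section 3].

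## 3 Predictions of suboptimal solutions

If the target is not optimal, it may have improving moves everywhere, and the proof above fails. Local search can then drift so far from $\hat y$ that the prediction stops being useful. We control the drift by charging a price for deviations from $\hat y$ and lowering the price gradually. When deviations become dense in some region, the price paid there shows that the region has caught up with the target, and we fix its variables.

**Theorem 3.1.** *Assume **A1** and **A2** with $\epsilon\le(16\Delta)^{-12}$ and an arbitrary feasible target. With probability at least $1-\delta$, Algorithm 2 returns a feasible $y$ with $f(y)\le f(y^\circ)$. The algorithm is deterministic. Its running time is polynomial in the input size and $1/\delta$, with an exponent independent of $\Delta$.*

Replace $+\infty$ by an integer of polynomial length that makes every infeasible vector costlier than every feasible one. Complement variables so that $\hat y=0$. In this section,
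$$K:=\Big\lceil\frac{\log(n/\delta)}{12\log(16\Delta)}\Big\rceil .$$

The algorithm maintains a vector $y$, a price $p$, a set $V$ of free variables, and a set $A\subseteq V$ of recently used variables. Write $Y:=\{j\in V:y_j=1\}$; we always have $Y\subseteq A$. A *patch* is a nonempty connected subset of $V$ with at most $12K$ vertices. The *excess* of a set $S$ is $x(S):=|A\cap S|-\frac25|S|$. We write $y\oplus M$ for $y$ with the coordinates in $M$ flipped.

> **Algorithm 2.** Priced local search with variable fixing
>
> **let** $y=0$, $V=[n]$, $A=\emptyset$, and let $p\ge1$ be an upper bound on $\max f-\min f$
>
> **while** $4np\ge1$, apply the first applicable rule:
>
> 1. **Fix.** If a patch $S$ has $x(S)\ge5K$, enlarge $S$ as long as possible by adding patches $P$ that are disjoint from $S$, adjacent to $S$, and have $x(P)\ge0$. Then delete $S$ from $V$ and $A$.
> 2. **Move.** If a patch $M$ has $f(y)-f(y\oplus M)\ge p\,(2|M\setminus Y|-|M\cap Y|)$, replace $y$ by $y\oplus M$ and $A$ by $A\cup M$.
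> 3. **Halve.** Replace $p$ by $p/2$ and $A$ by $Y$.
>
> **output** $y$

*Proof of Theorem 3.1.* Call a set $R$ *sparse* if $|R\cap Z|\le|Z|/12+K$ for every connected $Z$. By **A2** and **Lemma 2.1**, the probability that $\mathcal E$ is not sparse is at most
$$\sum_{k\ge1}n(4\Delta)^k2^k\epsilon^{k/12+K}\le n\epsilon^K\le\delta .$$
Assume from now on that $\mathcal E$ is sparse.

For the analysis we maintain a reference vector $r$ and a set $R\subseteq V$, initially $y^\circ$ and $\mathcal E$. No scope meets two components of the disagreement set $\{j:y_j\ne r_j\}$. For each such component $D$ we may therefore define
$$\operatorname{gap}(D):=f(y)-f(y\oplus D)=f(r\oplus D)-f(r).$$
Let $\operatorname{gap}(X)$ be the sum over the components $D\subseteq X$. The sum over all of them is $f(y)-f(r)$. We prove three invariants.

- **(I1)** $f(r)\le f(y^\circ)$, $r=y$ outside $V$, and $r=0$ on $V\setminus R$.
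- **(I2)** $R$ is sparse.
- **(I3)** Every component $X$ of $A\cup R$ satisfies $\operatorname{gap}(X)\le p\,(4|R\cap X|-|A\cap X|-|Y\cap X|)$.

They hold initially. By (I1), the disagreement set lies in $Y\cup R\subseteq A\cup R$. By (I2),
$$\text{every connected }Z\subseteq A\cup R\text{ with }|Z|=12K\text{ has }x(Z)\ge10K-\tfrac{24}5K>5K.\tag{5}$$

*Move.* Keep $r$ and $R$. Let $X$ be the new component that contains $M$, and add (I3) over the old components inside $X$. The move lowers $\operatorname{gap}(X)$ by at least $p(2|M\setminus Y|-|M\cap Y|)$. It raises $|A\cap X|+|Y\cap X|$ by at most $2|M\setminus Y|-|M\cap Y|$. Other components are unaffected, so (I3) persists.

*Halve.* Keep $r$ and $R$. Since **Fix** does not apply, (5) shows that every disagreement component $D$ is a patch. Since **Move** does not apply, $\operatorname{gap}(D)<p(2|D\setminus Y|-|D\cap Y|)$. The vertices of $D\setminus Y$ belong to $R$, and so do the vertices of $Y$ outside the disagreement set. Hence every component $X$ of $Y\cup R$ satisfies
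$$\operatorname{gap}(X)\le p\,(2|R\cap X|-|Y\cap X|).$$
This is (I3) for the price $p/2$ and the set $A=Y$.

*Fix.* Let $S$ be the enlarged set. It is connected and still has $x(S)\ge5K$. Let $P_1,P_2,\dots$ be the components of $(A\cup R)\setminus S$ adjacent to $S$. If some $P_i$ had at least $12K$ vertices, it would contain a connected set of exactly $12K$ vertices adjacent to $S$. By (5), that set could be added to $S$. So each $P_i$ is a patch that could not be added, and
$$|A\cap P_i|<\tfrac25|P_i|,\qquad|R\cap P_i|>\tfrac35|P_i|.\tag{6}$$

The set $X:=S\cup\bigcup_iP_i$ is connected and contains every component of $A\cup R$ that it meets. By (6), $|X|\le|S|+\frac53|R\cap X|$. Substituting this into (I2) gives $|R\cap X|\le\frac3{31}|S|+\frac{36}{31}K$. Consequently
$$4|R\cap X|\le\tfrac25|S|+5K\le|A\cap X|,$$
and (I3) gives $\operatorname{gap}(X)\le0$.

Overwrite $r$ by $y$ on $X$, and replace $R$ by
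$$R':=(R\setminus X)\cup\bigcup_i(A\cap P_i).$$
The cost of $r$ changes by $\operatorname{gap}(X)\le0$, so (I1) persists. A new component inside $X$ has gap zero and lies in $R'$, so it satisfies (I3). The other components are unchanged.

For (I2), take a connected set $Z$. Let $Z^+$ be its union with all $P_i$ that meet it, and let $s$ be the total size of these $P_i$. Since $Z^+$ is connected, (6) gives
$$|R'\cap Z|\le|R\cap Z^+|-\frac s5\le\frac{|Z|+s}{12}+K-\frac s5\le\frac{|Z|}{12}+K .$$

*Output.* At termination, (I3) gives $f(y)-f(r)\le4np<1$. Since $f$ is integral, $f(y)\le f(r)\le f(y^\circ)$. In particular $y$ is feasible.

*Running time.* We have $(4\Delta)^{12K}\le(16\Delta)^{12}n/\delta$, so the patches can be listed in polynomial time. There are polynomially many prices, and at each price the pair $(V,A)$ changes at most $2n$ times. Between changes, every move lies in one component of $A$, which has fewer than $12K$ vertices by (5). Each move strictly lowers $f(y)+\frac32p|Y|$, and this function separates over the components of $A$. No component can repeat an assignment, so there are at most $n2^{12K}$ moves between changes. ∎

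## 4 Sharpness of the threshold

Fix an integer $\kappa\ge2$ and a rational $\epsilon\in(\epsilon_\kappa,1/2]$, so that $\kappa\beta>1$. Put $d:=\kappa+1$. Positive constants $c,C$ depend only on $\kappa$ and $\epsilon$ and may change between occurrences. Above the threshold, independent noise creates many long paths on which half of the predictions are wrong. We hide hard instances along such paths.

### 4.1 Balanced errors along random walks

We use the following result of Paredes [23, Theorem 1.10]. For every $\eta>0$, a randomized polynomial-time algorithm outputs, with probability $1-o(1)$, a $d$-regular graph $\Gamma$ with these properties. Its order $N$ is within a constant factor of a prescribed value, its girth is at least $\frac15\log_\kappa N$, and all eigenvalues except the largest have absolute value at most $2\sqrt\kappa+\eta$. We choose $\eta$ so that this bound is below $d$, and take $N$ large. Put $g:=\lfloor\frac1{50}\log_\kappa N\rfloor$, so the girth exceeds $8g$.

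A *walk* $w_0,w_1,\dots$ is a non-backtracking random walk on $\Gamma$, with a uniform first step and any law of $w_0$. It is *stationary* if $w_0$ is uniform. By the girth bound,
$$\mathbb P\{w_{s+t}=v\mid w_0,\dots,w_s\}\le\kappa^{-\min(t,4g)}.\tag{7}$$
By **Lemma A.1**, there is a constant $\rho<1$ such that, for all directed edges $a,a'$,
$$\mathbb P\{\text{step }t\text{ uses }a'\mid\text{step }1\text{ uses }a\}=\tfrac1{dN}+O(\rho^t).\tag{8}$$

Call a vertex set *thin* if it has at most $7t$ vertices in every ball of radius $t$, for $1\le t\le g$. The next lemma is proved in **Appendix A**.

**Lemma 4.1.** *There are an even constant $L$, constants $\alpha,c_0>0$, and $T=\Theta(\log N)$ with $T\equiv1\pmod L$, $T>4g$ and $\rho^T\le N^{-2}$, for which the following holds. Put $\theta:=(L+2)/(\epsilon\beta^{L+1})$. Split the times $1,\dots,T-1$ into consecutive segments of length $L$, and let $J$ be a union of segments. Let $F$ be thin with $1\le|F|\le N^{c_0}$, and let $I$ count the segments in $J$ during which a walk visits $F$. Then:*

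1. *$\mathbb P\{w_t\in F\}\le C(\mathrm e^{-\alpha t}+|F|/N)$ for all $t\ge1$;*
2. *$\mathbb E\,\theta^I\le1+C\sum_{t\in J}\mathbb P\{w_t\in F\}$;*
3. *$\mathbb E[\theta^I\,\mathbb I\{w_T=z\}]\le C|F|T^2/N$ for every vertex $z$.*

Let $\pi$ denote the law of independent errors of rate $\epsilon$. The *balanced law* on a group of $k\le L+1$ variables gives a pattern $\sigma$ probability proportional to $\min\{\pi(\sigma),\pi(\mathbf 1-\sigma)\}$. It is invariant under complementing the whole group. The patterns of weight $\lceil k/2\rceil$ show that the normalizing constant is at least $\epsilon\beta^k/(k+1)$. Hence its density with respect to $\pi$ is at most $\theta$.

Given disjoint groups, draw balanced errors independently on each group and use $\pi$ elsewhere. Let $\ell$ be the resulting density, and let $\ell'$ be the density for a second family of groups. If $I$ groups of the second family meet a group of the first, then
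$$\mathbb E_\pi[\ell\ell']\le\theta^I,\tag{9}$$
because the remaining factors of $\ell'$ have mean one and are independent of $\ell$ and of each other.

Finally, let $H'$ be a path, or a graph of maximum degree three with every edge replaced by a path of length $T$. Call a locally injective homomorphism $H'\to\Gamma$ *faithful* if vertices at distance greater than $4g$ have images at distance greater than $2g$. Distances up to $4g$ are preserved automatically, by the girth bound. A faithful image is therefore an induced copy of $H'$. It is also thin: the preimage of a ball of radius $t\le g$ lies in a ball of radius $2t$ in $H'$, which has at most $6t+1$ vertices. By (7),
$$\mathbb P\{\operatorname{dist}(w_s,w_t)\le2g\}\le C\kappa^{-2g}\le N^{-c}\qquad\text{for }t-s>4g.\tag{10}$$

### 4.2 Hardness for weighted independent set

Weighted independent set on a $(\kappa+1)$-regular graph satisfies **A1**, so the next theorem matches **Theorem 2.1**.

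**Theorem 4.1.** *Let $\kappa\ge2$ and let $\epsilon\in(\epsilon_\kappa,1/2]$ be rational. Unless* NP = RP, *no randomized polynomial-time algorithm has the following guarantee. For every $(\kappa+1)$-regular graph, and every joint law of integer weights and a prediction under which the maximum-weight independent set is unique and the errors are i.i.d. with rate $\epsilon$, it finds that set with probability at least $2/3$.*

*Proof.* Maximum independent set is NP-hard on graphs of maximum degree three [15]. Let $H$ be such a graph with $m$ vertices, none isolated. Take $N$ to be of order a sufficiently large fixed power of $m$.

*Step 1: weights.* Give each vertex $u$ an independent uniform weight $c_u\in\{10m^2+1,\dots,10m^2+10m\}$. A maximum-weight independent set then has maximum cardinality. By the isolation lemma [22], it is unique with probability at least $9/10$. Fix such weights.

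We subdivide evenly, as in [24]. Orient $H$, replace each edge by a path with $T-1=2k$ interior vertices, and call the result $H'$. Counting from the tail, give odd interior positions weight $B+1$ and even ones weight $B$, where $B>\sum_uc_u+2k|E(H)|$. Give an original vertex $u$ weight $c_u+k\operatorname{outdeg}(u)$.

An optimum contains $k$ interior vertices of every path, so it never contains both ends of a path. It uses the even positions if it contains the tail, and the odd positions otherwise. Its weight is a constant plus the sum of $c_u$ over its original vertices. So the optimum $y^\star$ is unique and restricts to the optimum of $H$. If $y^0$ indicates all odd interior positions, then $y^\star\oplus y^0$ is constant on the interior of each path.

*Step 2: embedding.* For each $u\in V(H)$, independently choose a uniform vertex of $\Gamma$ and a uniform ordered list of $\deg(u)$ distinct edges leaving it. For each edge of $H$, independently choose a uniform non-backtracking walk of length $T$ with the two prescribed end edges. Dynamic programming samples these walks in polynomial time. This defines $\varphi:H'\to\Gamma$.

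By (8), the image of one path, or of two adjacent paths, has density at most 2 with respect to a stationary walk. Paths without a common end are independent. So (10) and a union bound show that $\varphi$ is faithful with probability $1-O(m^2T^2N^{-c})=1-o(1)$. Abort otherwise. Transfer the weights to the image and give every other vertex of $\Gamma$ weight $-1$. Extend $y^0$ and $y^\star$ by zeros. Then $y^\star$ is the unique optimum on $\Gamma$.

*Step 3: prediction.* Form one group from each segment of each path, and one from each original vertex. Draw $e$ with the associated density $\ell_\varphi$, and put $\hat y:=y^0\oplus e$. This does not require knowledge of $y^\star$. The error vector $\hat y\oplus y^\star$ is obtained from $e$ by complementing certain whole groups. Given $\varphi$, it therefore also has density $\ell_\varphi$.

*Step 4: the errors are nearly independent.* Put $\ell_\varphi:=0$ for unfaithful $\varphi$, and $Z:=\mathbb E_\varphi\ell_\varphi$. Then $\mathbb E_\pi Z=1-o(1)$. Fix a faithful image $F$, so $|F|\le2mT$, and draw an independent embedding $\varphi'$.

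For $u\in V(H)$, let $R_u:=(\theta-1)\mathbb I\{\varphi'(u)\in F\}$. For $uv\in E(H)$, let $I_{uv}$ count the segments of its path that meet $F$. Let $R_{uv}$ be the conditional mean of $\theta^{I_{uv}}-1$ given the choices at $u$ and $v$. By (8) and parts 2 and 3 of **Lemma 4.1**, all these variables satisfy
$$0\le R_i\le\Lambda,\qquad\mathbb ER_i\le\Lambda/N,\qquad\text{where }\Lambda:=CmT^3.$$
Each $R_i$ shares a vertex of $H$ with at most six others. Among any $s$ of them, at least $s/7$ are thus mutually independent, and the product of all $s$ has mean at most $(\Lambda N^{-1/7})^s$. By (9),
$$\mathbb E_\pi Z^2\le\max_F\ \mathbb E\prod_i(1+R_i)\le(1+\Lambda N^{-1/7})^{3m}=1+o(1).$$
Hence $\mathbb E_\pi|Z-1|=o(1)$, and the law of the error vector is within total variation distance $o(1)$ of $\pi$.

Couple the error vector with some $e^\circ\sim\pi$ so that they agree with probability $1-o(1)$. The weights together with the prediction $y^\star\oplus e^\circ$ satisfy the hypothesis of the theorem exactly. On our input, the assumed algorithm therefore succeeds with probability at least $2/3-o(1)$. Overall we find a maximum independent set of $H$ with probability at least $3/5-o(1)$, which implies NP = RP. ∎

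### 4.3 Hardness for a fixed instance

In **Theorem 4.1** the errors are correlated with the data, as they are for a trained classifier. The threshold for general sparse programs stays the same when the noise is independent of the instance. The proof is in **Appendix B**.

**Theorem 4.2.** *Let $\kappa\ge2$ and let $\epsilon\in(\epsilon_\kappa,1/2]$ be rational. Unless* NP = RP, *no randomized polynomial-time algorithm has the following guarantee. For every program satisfying **A1** with $\Delta=2\kappa$ and every optimal solution $y^\star$, given $y^\star$ with each bit flipped independently with probability $\epsilon$, it returns the optimal value with probability at least $2/3$.*

## 5 Conclusions

Applied to connected sets, risk pooling makes sparse MIPs exactly solvable in polynomial time at every error rate below $\epsilon_\kappa$, and this threshold is optimal unless NP = RP. At a smaller error rate, a prediction of any feasible solution can be repaired without loss. These are complexity results: the LP (3) is far too large to use as stated, and we report no experiments. We have not determined the optimal rate in **Theorem 3.1**, or the rate up to which a solution can be recovered when there are several optima. Our lower bounds also leave open the case that combines a unique optimum with noise independent of the instance.

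## A Auxiliary lemmas

The following mixing estimate is standard.

**Lemma A.1.** *The graph $\Gamma$ satisfies (8) for a constant $\rho<1$.*

*Proof.* Let $A_t(u,v)$ count the non-backtracking walks of length $t$ from $u$ to $v$. Then $A_2=A_1^2-d\,\mathrm{Id}$, and $A_{t+1}=A_1A_t-\kappa A_{t-1}$ for $t\ge2$. For a nontrivial eigenvalue $x$, the roots of $z^2-xz+\kappa$ have modulus at most a constant smaller than $\kappa$. So for some $\rho\in(1/\kappa,1)$,
$$A_t(u,v)=d\kappa^{t-1}/N+O((\rho\kappa)^t).$$
Let $a_t(uu';v)$ count those walks whose first edge is $uu'$. Then $a_t(uu';v)=A_{t-1}(u',v)-a_{t-1}(u'u;v)$. Summing the errors geometrically gives $a_t=\kappa^{t-1}/N+O((\rho\kappa)^t)$. The same recursion at the other end shows that prescribing the last edge as well leaves $\kappa^{t-1}/(dN)+O((\rho\kappa)^t)$ walks. Divide by $\kappa^{t-1}$. ∎

*Proof of Lemma 4.1.* Choose $\alpha>0$ with $\mathrm e^{3\alpha}\le\kappa\beta$ and $\rho\le\mathrm e^{-4\alpha}$. Put $\kappa_0:=\kappa\mathrm e^{-2\alpha}$, so that $\kappa_0\beta\ge\mathrm e^\alpha$. Choose $c_0\in(0,1/2)$ with $N^{c_0}\rho^{g/2}\to0$. Choose an even $L$ so large that
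$$\frac8\alpha\,\theta L\sum_{k\ge1}\kappa_0^{-kL}\le\frac14 .$$
This is possible because $\theta\kappa_0^{-L}=O(L\mathrm e^{-\alpha L})$. Let $T\equiv1\pmod L$ be the least such integer with $T>4g$ and $\mathrm e^{-\alpha T}\le N^{-2}$.

Put $\tau:=(|F|+1)/N$. Given any past, consider the probability that the walk is in $F\cup\{z\}$ after $t\ge1$ further steps. For $t\le g$ it is at most $8t\kappa^{-t}$, by thinness and (7). For $t>g$ it is at most $\tau+C|F|\rho^t$, by (8). In both cases it is at most
$$\phi(t):=\mathrm e^{-\alpha t}\phi_0(t)+\tau,\qquad\phi_0(t):=\tfrac8\alpha\kappa_0^{-t}+\zeta\mathrm e^{-\alpha t},$$
where $\zeta:=CN^{c_0}\rho^{g/2}=o(1)$. This proves part 1.

Let $\psi:=\phi_0+\tau\ge\phi$. A *chain* is a sequence of times $t_1<\dots<t_k$ in distinct segments, and its weight is $\theta^k\prod_{i=2}^k\psi(t_i-t_{i-1})$. Let $q(t)\in[L]$ be the position of $t$ within its segment. If $t$ lies $k$ segments after $s$, then $t-s=kL+q(t)-q(s)$. For large $N$, this gives
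$$\sum_{t\text{ in a later segment than }s}\theta\,\psi(t-s)\,\kappa_0^{\,q(t)-q(s)}\le\tfrac14+o(1)\le\tfrac12 .$$
The added factors telescope along a chain. Hence the chains with a given first time have total weight at most $2\theta\kappa^L\le C$. All chains together, including the empty one, have weight at most $CT$.

Now expand the right-hand side of
$$\theta^I\le\prod_{\text{segments }\sigma\subseteq J}\Big(1+\theta\sum_{t\in\sigma}\mathbb I\{w_t\in F\}\Big).$$
Its terms are indexed by chains. A nonempty term has mean at most $\mathbb P\{w_{t_1}\in F\}$ times the weight of its chain. This proves part 2.

For part 3, put $t_0=0$, $t_{k+1}=T$ and $s_i=t_i-t_{i-1}$. After multiplication by $\mathbb I\{w_T=z\}$, a term has mean at most
$$\theta^k\prod_{i=1}^{k+1}\phi(s_i)\le\mathrm e^{-\alpha T}\theta^k\prod_{i=1}^{k+1}\psi(s_i)+\tau\,\theta^k\sum_{j=1}^{k+1}\prod_{i\ne j}\psi(s_i).$$
The factors with $i=1$ and $i=k+1$ are bounded by constants. So the first expression sums to at most $CT\mathrm e^{-\alpha T}$. In the second, omitting factor $j$ cuts the chain into two possibly empty chains, so it sums to at most $C\tau T^2$. ∎

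## B Proof of Theorem 4.2

We construct hard programs for which a noisy optimal solution can be sampled, up to a small statistical error, without solving them.

**A network with hidden ports.** Choose a maximal set $\mathcal A$ of edges of $\Gamma$ at pairwise distance greater than $L$. Every vertex is within distance $L+1$ of a member of $\mathcal A$, so $|\mathcal A|=\Theta(N)$. Subdivide each $a\in\mathcal A$ once and attach a dangling edge, called *port* $a$, to the new vertex. Place a binary variable on every edge, including the ports. Require the incident variables to have odd sum at one fixed vertex and even sum at all other vertices.

In every solution, an odd number of ports equal 1. Let $Y_a$ be the set of solutions in which $a$ is the only such port. Since $\Gamma$ is connected, $Y_a$ is a nonempty affine space over $\mathbb F_2$. Let $P_a$ be the law of $y\oplus e$, where $y$ is uniform in $Y_a$ and $e\sim\pi$. Put
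$$\bar P:=|\mathcal A|^{-1}\sum_aP_a,\qquad R_a:=P_a/\bar P .$$

**Lemma B.1.** *Every port $a$ satisfies $P_a\{R_a>N^{1/4}\}\le N^{-c}$.*

*Proof.* Let $W$ be a walk of length $T$ from an endpoint of $a$, and let $b(W)$ be a nearest port to $w_T$, chosen as a function of $w_T$. Let $h=\Theta(\log N)$ be the largest multiple of $L$ with $(2\lambda)^{2h}\le N^{1/20}$, and let $J=\{h+1,\dots,T-1\}$.

If $W$ is faithful, each segment in $J$ defines a group, consisting of the $L$ or $L+1$ variables on the edges $w_{t-1}w_t$ with $t$ in that segment. Let $\ell_W$ be the associated density. Put $\ell_W:=0$ if $W$ is not faithful. Define
$$Z:=\mathbb E_W\ell_W,\qquad Z_b:=|\mathcal A|\,\mathbb E_W[\ell_W\,\mathbb I\{b(W)=b\}].$$
By (10), $\mathbb E_\pi Z\ge1-N^{-c}$. Apply (9) and **Lemma 4.1** to an independent second walk, with $F$ the vertex set of $W$. Parts 1 and 2 give $\mathbb E_\pi Z^2\le1+N^{-c}$. Each port is assigned to $O(1)$ endpoints, so part 3 bounds the second moments of the $Z_b$. We obtain
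$$\mathbb E_\pi|Z-1|\le N^{-c},\qquad|\mathcal A|^{-1}\sum_b\mathbb E_\pi Z_b^2\le CT^3.\tag{11}$$

Extend $W$ by $O(1)$ edges to a walk from port $a$ to port $b(W)$, and let $x_W$ be its incidence vector modulo 2. Adding $x_W$ maps $Y_a$ bijectively onto $Y_{b(W)}$. The vector $x_W$ differs from the indicator of the union of the groups in at most $2h+O(1)$ coordinates. The law $\ell_W\pi$ is invariant under complementing groups, and one flip changes a probability by a factor of at most $\lambda$. Hence
$$(\ell_W\pi)(e)\le CN^{1/20}\,(\ell_W\pi)(e\oplus x_W).$$

The substitution $(y,e)\mapsto(y\oplus x_W,e\oplus x_W)$ preserves $y\oplus e$. Averaging over $W$, we get for every event $\mathcal X$
$$P_a(\mathcal X)\le\mathbb E_\pi|Z-1|+CN^{1/20}\,\mathbb E\big[Z_b(e)\,\mathbb I\{y\oplus e\in\mathcal X\}\big],$$
where $b$ is uniform, $y$ is uniform in $Y_b$, and $e\sim\pi$. By (11) and Cauchy–Schwarz, the last expectation is at most $(CT^3\bar P(\mathcal X))^{1/2}$. For $\mathcal X=\{R_a>N^{1/4}\}$, Markov's inequality gives $\bar P(\mathcal X)\le N^{-1/4}$. The lemma follows because $1/20<1/8$. ∎

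**The program.** Take an instance of the NP-complete problem Exact Cover by 3-Sets [15], with a universe $U$ of size $m$. Let $\mathcal F$ consist of all singletons and all nonempty subsets of the given triples, so $|\mathcal F|\le m^3$. Let $\mathrm{opt}$ be the least number of members of $\mathcal F$ that cover $U$. It is attained by a partition $\Pi$, and it equals $m/3$ exactly when an exact cover exists.

Let $N$ be of order a sufficiently large fixed power of $m$, and put $q:=\lfloor|\mathcal A|/|\mathcal F|\rfloor$. Take one copy of the network for each $u\in U$. Independently for each $u$, choose a uniform injection $\omega_u$ from $\{(X,i):u\in X\in\mathcal F,\ i\in[q]\}$ into the ports of that copy. Fix the unused ports to 0. For each pair $(X,i)$, add a block that forces the ports $\omega_u(X,i)$, $u\in X$, to be equal and costs 1 if they equal 1.

Every variable lies in at most two blocks, and every block has at most $\kappa+1$ variables. So **A1** holds with $\Delta=2\kappa$. Each network has a port equal to 1 in every feasible solution, so the cost is at least $\mathrm{opt}$. Conversely, activate one uniformly chosen pair $(X,i)$ for each $X\in\Pi$, and complete each network uniformly at random. This gives a random optimal solution $y^\star$ of cost $\mathrm{opt}$.

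**The simulation.** In the real experiment, $\hat y$ is $y^\star$ with independent noise, and the assumed algorithm returns $\mathrm{opt}$ with probability at least $2/3$. In the simulated experiment, the restrictions $\hat y^u$ to the networks are drawn from $\bar P$, independently of each other and of $\omega$. This can be done in polynomial time without knowing $\Pi$.

The density of the real law of $(\omega,\hat y)$ with respect to the simulated law is
$$\prod_{X\in\Pi}\Lambda_X,\qquad\Lambda_X:=\frac1q\sum_{i=1}^q\ \prod_{u\in X}R_{\omega_u(X,i)}(\hat y^u).$$
Under the simulated law these factors are independent, nonnegative and have mean one. The total variation distance is therefore at most $\sum_{X\in\Pi}\mathbb E|\Lambda_X-1|$.

Define $\tilde\Lambda_X$ by replacing each $R_a$ with $R_a\mathbb I\{R_a\le N^{1/4}\}$. **Lemma B.1** gives $\mathbb E[\Lambda_X-\tilde\Lambda_X]\le3N^{-c}$. Since $\sum_aR_a=|\mathcal A|$ pointwise, the average of $R_aR_{a'}$ over distinct ports is at most $|\mathcal A|/(|\mathcal A|-1)$. Separating diagonal and off-diagonal terms gives
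$$\mathbb E\tilde\Lambda_X^2\le\frac{N^{3/4}}q+\Big(\frac{|\mathcal A|}{|\mathcal A|-1}\Big)^3=1+O(m^3N^{-1/4}).$$
It follows that $\mathbb E|\Lambda_X-1|=O(m^{3/2}N^{-c})$, so the two experiments are at distance $o(1)$.

On the simulated input, the algorithm thus returns $\mathrm{opt}$ with probability at least $2/3-o(1)$. Hence NP ⊆ BPP, which by self-reducibility implies NP = RP. ∎
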